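# On Index Tracing for the Sign-Type Regularization of Complementarity Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sign-type regularization of mathematical programs with complementarity constraints (MPCC) due to Kadrani, Dussault, and Benchakroun. For nondegenerate T-stationary points of this regularization which converge to a nondegenerate C-stationary point of MPCC, Lämmel and Shikhman bounded the shifts of the quadratic and the biactive index in the limit. We give a short, self-contained proof of their theorem under the original assumptions. One change of coordinates makes the active functions of MPCC and of all nearby regularized problems linear at once. The biactive bound then follows from the signs of the partial derivatives of the objective function, and the quadratic bound from deleting rows and columns of its Hessian. If, in addition, no non-biactive multiplier of the C-stationary point vanishes, the same coordinates show that for small parameters it splits into exactly $3^p$ T-stationary points, where $p$ is the number of its positive pairs of biactive multipliers.

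**Keywords.** Complementarity constraints; Index shift; Local coordinates; Regularization; Sign constraints.

## 1. Introduction

This note deals with the mathematical program with complementarity constraints

$$\text{MPCC}:\quad \min_x f(x)\quad\text{s.t.}\quad x\in\mathscr M$$

with

$$\mathscr M=\left\{x\in\mathbb R^n \,\middle|\, F_{1,j}(x)\cdot F_{2,j}(x)=0,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\dots,\kappa\right\},$$

where all defining functions are of class $C^2$. Its sign-type regularization from [5] reads, for $t>0$,

$$\text{MPSiC}(t):\quad \min_x f(x)\quad\text{s.t.}\quad x\in\mathscr M^t$$

with

$$\mathscr M^t=\left\{x\in\mathbb R^n \,\middle|\, \begin{array}{l}F_{1,j}(x)+t\ge0,\ F_{2,j}(x)+t\ge0,\\ (F_{1,j}(x)-t)\cdot(F_{2,j}(x)-t)\le0,\ j=1,\dots,\kappa\end{array}\right\}.$$

Lämmel and Shikhman [9] treat the latter as a mathematical program with sign constraints (MPSiC). Their main result, [9, Theorem 4.3], concerns nondegenerate T-stationary points of MPSiC($t$) which tend to a nondegenerate C-stationary point of MPCC as $t\to0$. Neither the quadratic nor the biactive index can grow in the limit. The former drops at most by the number of vanishing non-biactive multipliers, and the latter at most by the number $p$ of positive pairs of biactive multipliers.

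The proof in [9] rests on a convergence theorem for stationary points and their multipliers, six inclusions between active index sets, and a table of multiplier limits, see Theorem 4.2 and Corollaries 4.2 and 4.3 there. With these at hand, the Hessians of the Lagrange functions are passed to the limit term by term, and tangent spaces at different points are compared. The same preparation is used for the disjunctive regularization in [10]. Earlier index bounds for regularizations of Scholtes type can be found in [7, 8].

Our first and main contribution is a proof which needs none of this preparation. The starting point is that the active constraints of MPCC and of MPSiC($t$) are level sets of the same functions, taken at the levels $0$ and $\pm t$. Hence, a single coordinate system, independent of $t$, flattens all of them near the limit. In these coordinates every multiplier is an entry of $Df$, and every restricted Hessian is a principal submatrix of $D^2f$. Convergence of multipliers and Hessians is then just the continuity of $Df$ and $D^2f$. Moreover, the tangent spaces become nested coordinate subspaces. This inclusion is used in [9], but it may fail in the original coordinates, see Example 4.1.

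Second, as a by-product, we count the T-stationary points of MPSiC($t$) near a nondegenerate C-stationary point none of whose multipliers vanishes. For small $t$ there are exactly $3^p$ of them, and they realize every biactive shift between $0$ and $p$. This extends an instance with $p=1$ computed in [9, Examples 4.2 and 4.3].

The tools are classical. Taking active constraints as coordinates, and reading multipliers and restricted Hessians as derivatives of the objective function, is a standard device of critical point theory, see [3, 4] and [6, Section 2]. Bouza and Still [1] used such coordinates for a smoothing method for MPCC. The matrix inequality we need is a weak form of Cauchy's interlacing theorem [2]. The idea of bounding the two shifts by a codimension and by a count of biactive indices is taken from [9]. Our contribution is to carry out both counts in one coordinate system, where they become immediate.

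Sections 2 and 3 collect the definitions for MPSiC($t$) and MPCC, respectively. Section 4 contains the results and their proofs.

As for notation, $Df$ is the row vector of first derivatives of $f$ and $D^2f$ is its Hessian. The number of negative eigenvalues of a symmetric matrix $H$ is denoted by $\nu(H)$. The empty matrix counts as nonsingular with $\nu=0$. A pair $i=(r,j)\in\{1,2\}\times\{1,\dots,\kappa\}$ is called a label. We write $F_i=F_{r,j}$ and denote by $i'=(3-r,j)$ the other label with the same $j$.

## 2. Mathematical Programs with Sign Constraints

We need the notions of [9, Section 2] only for MPSiC($t$). At $x\in\mathscr M^t$, the active labels and the biactive indices are

$$A^t(x)=\left\{i \,\middle|\, F_i(x)=\pm t\right\},\qquad b_{1,2}(x)=\left\{j \,\middle|\, F_{1,j}(x)=F_{2,j}(x)=t\right\}.$$

**Definition 2.1** (T-stationarity, [9]). We call $x\in\mathscr M^t$ T-stationary if some multipliers $\lambda_i$, $i\in A^t(x)$, satisfy

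$$Df(x)=\sum_{i\in A^t(x)}\lambda_i\,DF_i(x),\tag{2.1}$$

$$\lambda_i\ge0\ \text{ if } F_i(x)=-t,\tag{2.2}$$

$$\lambda_i\cdot(F_{i'}(x)-t)\le0\ \text{ if } F_i(x)=t,\qquad \lambda_{1,j}\cdot\lambda_{2,j}\ge0\ \text{ if } j\in b_{1,2}(x).\tag{2.3}$$

In [9], the multiplier $\lambda_i$ is named $\mu_i$ if $F_i(x)=-t$, $\eta_i$ if $F_i(x)=t\ne F_{i'}(x)$, and $\zeta_i$ if $F_i(x)=t=F_{i'}(x)$. Since $t>0$, each active label falls under exactly one of these cases, so one letter suffices.

With $B=A^t(x)$, the Lagrange function (up to an additive constant) and the tangent space of $x$ are

$$L=f-\sum_{i\in B}\lambda_iF_i,\qquad \mathscr T_x=\left\{\xi\in\mathbb R^n \,\middle|\, DF_i(x)\,\xi=0,\ i\in B\right\}.\tag{2.4}$$

We refer to $D^2L(x)\restriction_{\mathscr T_x}$ as the restricted Hessian of $x$.

**Definition 2.2** (Nondegeneracy and T-index, [9]). A T-stationary point $x$ is nondegenerate if the vectors $DF_i(x)$, $i\in A^t(x)$, are linearly independent, no multiplier vanishes, and the restricted Hessian is nonsingular. Its quadratic index, biactive index, and T-index are

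$$QI^t=\nu\left(D^2L(x)\restriction_{\mathscr T_x}\right),\qquad BI^t=|b_{1,2}(x)|,\qquad TI^t=QI^t+BI^t.$$

These are the numbers MPSiC-$QI$, MPSiC-$BI$, and MPSiC-$TI$ of [9].

## 3. Mathematical Programs with Complementarity Constraints

At $\bar x\in\mathscr M$, the active labels and the biactive indices are

$$A(\bar x)=\left\{i \,\middle|\, F_i(\bar x)=0\right\},\qquad a_{00}(\bar x)=\left\{j \,\middle|\, F_{1,j}(\bar x)=F_{2,j}(\bar x)=0\right\}.$$

**Definition 3.1** (C-stationarity, cf. [4, 9]). We call $\bar x\in\mathscr M$ C-stationary if some multipliers $\bar\lambda_i$, $i\in A(\bar x)$, satisfy

$$Df(\bar x)=\sum_{i\in A(\bar x)}\bar\lambda_i\,DF_i(\bar x),\qquad \bar\lambda_{1,j}\cdot\bar\lambda_{2,j}\ge0\ \text{ if } j\in a_{00}(\bar x).\tag{3.1}$$

The multiplier $\bar\lambda_{r,j}$ is biactive if $j\in a_{00}(\bar x)$, and non-biactive otherwise. In [9], these are named $\bar\rho_{r,j}$ and $\bar\sigma_{r,j}$, respectively. Let $a_{00}^-(\bar x)$ and $a_{00}^+(\bar x)$ consist of those $j\in a_{00}(\bar x)$ for which both multipliers are negative, respectively positive. We put

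$$d=\text{number of vanishing non-biactive multipliers},\qquad p=\left|a_{00}^+(\bar x)\right|.\tag{3.2}$$

In the notation of [9], $d=|a_{01}^0(\bar x)|+|a_{10}^0(\bar x)|$. The Lagrange function, the tangent space, and the restricted Hessian of $\bar x$ are obtained from (2.4) with $x=\bar x$, $B=A(\bar x)$, and $\lambda=\bar\lambda$.

**Definition 3.2** (Nondegeneracy and C-index, cf. [4, 9]). A C-stationary point $\bar x$ is nondegenerate if

- NDC1: the vectors $DF_i(\bar x)$, $i\in A(\bar x)$, are linearly independent,
- NDC2: no biactive multiplier vanishes,
- NDC3: the restricted Hessian is nonsingular.

Its quadratic index, biactive index, and C-index are

$$QI=\nu\left(D^2L(\bar x)\restriction_{\mathscr T_{\bar x}}\right),\qquad BI=\left|a_{00}^-(\bar x)\right|,\qquad CI=QI+BI.$$

These are the numbers MPCC-$QI$, MPCC-$BI$, and MPCC-$CI$ of [9]. The further condition $d=0$ is called NDC4 in [8, 9]. We assume it only in Proposition 4.1.

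## 4. Sign-Type Regularization of MPCC

We come to the theorem of Lämmel and Shikhman. In [9] the indices of $x^t$ are fixed along the sequence, whereas we allow them to depend on $t$.

**Theorem 4.1** (Index tracing, [9, Theorem 4.3]). *Let $\bar x$ be a nondegenerate C-stationary point of MPCC with indices $QI$, $BI$, $CI$, and with $d$, $p$ as in (3.2). For a sequence of positive parameters $t\to0$, let $x^t$ be nondegenerate T-stationary points of MPSiC($t$) with indices $QI^t$, $BI^t$, $TI^t$, such that $x^t\to\bar x$. Then, for all sufficiently small $t$,*

$$\max\{QI^t-d,\,0\}\le QI\le QI^t,\qquad \max\{BI^t-p,\,0\}\le BI\le BI^t,$$

*and consequently*

$$\max\{TI^t-d-p,\,0\}\le CI\le TI^t.$$

*Proof.* Throughout, $t$ is sufficiently small. We write $A=A(\bar x)$ and $A^t=A^t(x^t)$, and denote the multipliers of $x^t$ by $\lambda^t$. For $i\notin A$ we have $F_i(\bar x)>0$ and therefore $F_i(x^t)>t$. Hence,

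$$A^t\subset A,\qquad b_{1,2}(x^t)\subset a_{00}(\bar x).\tag{4.1}$$

**Step 1: Coordinates.** By NDC1 and the inverse function theorem, the functions $y_i=F_i(x)$, $i\in A$, can be completed by $n-|A|$ affine functions $z$ to $C^2$-coordinates centered at $\bar x$. Let $x=\Psi(y,z)$ be the inverse map, and compose all defining functions with $\Psi$. By the chain rule, the points corresponding to $\bar x$ and $x^t$ are stationary with the same active sets and multipliers, and $D\Psi$ maps their tangent spaces isomorphically onto the original ones. At each stationary point, its Lagrange function satisfies $DL=0$, so that

$$D^2(L\circ\Psi)=D\Psi^T\cdot D^2L\cdot D\Psi$$

holds there. By Sylvester's law of inertia, nondegeneracy and all indices are preserved. We may thus assume that $x=(y,z)$ and $F_i(x)=y_i$ for $i\in A$. With $\partial_i=\partial/\partial y_i$, equations (3.1) and (2.1) now give

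$$\partial_if(\bar x)=\bar\lambda_i\ \text{ for } i\in A,\qquad \partial_if(x^t)=\begin{cases}\lambda_i^t&\text{for } i\in A^t,\\ 0&\text{for } i\in A\setminus A^t.\end{cases}\tag{4.2}$$

**Step 2: First derivatives.** If $\bar\lambda_i\ne0$, then $\partial_if(x^t)$ has the sign of $\bar\lambda_i$ by continuity, and (4.2) shows that $i\in A^t$. By NDC2, exactly $d$ multipliers of $\bar x$ vanish. Therefore,

$$|A\setminus A^t|\le d.\tag{4.3}$$

If $\bar\lambda_i<0$, then $i\in A^t$ and $\lambda_i^t<0$, so (2.2) leaves only $F_i(x^t)=t$. Together with (4.1), this yields

$$a_{00}^-(\bar x)\subset b_{1,2}(x^t)\subset a_{00}(\bar x)=a_{00}^-(\bar x)\cup a_{00}^+(\bar x),$$

where the equality holds by (3.1) and NDC2. Counting elements, we get

$$BI\le BI^t\le BI+p.\tag{4.4}$$

**Step 3: Second derivatives.** All active functions are coordinates. Hence, both Lagrange functions have the Hessian $D^2f$, and both tangent spaces are coordinate subspaces. The restricted Hessian of $\bar x$ is $D^2_{zz}f(\bar x)$. That of $x^t$ is the principal submatrix $H^t$ of $D^2f(x^t)$ belonging to the variables $z$ and $y_i$, $i\in A\setminus A^t$. By (4.3), deleting at most $d$ rows and the same columns of $H^t$ leaves $D^2_{zz}f(x^t)$. It follows that

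$$\nu\left(D^2_{zz}f(x^t)\right)\le\nu(H^t)\le\nu\left(D^2_{zz}f(x^t)\right)+d.$$

Indeed, $\nu$ is the largest dimension of a subspace on which the quadratic form is negative definite, and such a subspace for $H^t$ loses at most $d$ dimensions when intersected with the $z$-space. Finally, $D^2_{zz}f(x^t)$ tends to $D^2_{zz}f(\bar x)$, which is nonsingular by NDC3. By continuity of eigenvalues, $\nu(D^2_{zz}f(x^t))=QI$. Hence,

$$QI\le QI^t\le QI+d.\tag{4.5}$$

Since all indices are nonnegative, (4.5), (4.4), and their sum are the three assertions. □

The proof uses neither the sign conditions (2.3) nor the nondegeneracy of $x^t$. The latter serves only to place $x^t$ within Definition 2.2.

In our coordinates, the tangent space of $\bar x$ lies in that of $x^t$. Step 2 of the proof in [9] states this inclusion in the original coordinates. There it can fail for nonlinear constraints, so that route needs an additional perturbation argument for the tangent spaces.

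**Example 4.1** (Moving tangent spaces). Let $n=2$, $\kappa=1$, and

$$F_{1,1}(x)=x_1+x_2^2,\qquad F_{2,1}(x)=1,\qquad f(x)=F_{1,1}(x)+\left(x_2-F_{1,1}(x)\right)^2.$$

In the coordinates $y=x_1+x_2^2$ and $z=x_2$ we have $f=y+(z-y)^2$. On the line $y=z$, the derivatives are $\partial_yf=1$, $\partial_zf=0$, and $\partial_z^2f=2$. Hence, $\bar x=(0,0)$ is a nondegenerate C-stationary point. For $0<t<1$, the choice $y=z=-t$ gives the nondegenerate T-stationary point $x^t=(-t-t^2,-t)$, which tends to $\bar x$. In the original coordinates,

$$\mathscr T_{\bar x}=\{\xi \mid \xi_1=0\},\qquad \mathscr T_{x^t}=\{\xi \mid \xi_1=2t\,\xi_2\}$$

are different lines. In the coordinates $(y,z)$, both are the $z$-axis. □

We close with a well-posedness statement, which is not needed for Theorem 4.1. Since T-stationary points near $\bar x$ need not be unique, the implicit function theorem is set aside at the end of [9]. Under NDC4, however, it suffices to apply it to the $z$-variables alone.

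**Proposition 4.1** (Bifurcation count). *Let $\bar x$ be a nondegenerate C-stationary point of MPCC fulfilling NDC4. Then there is a neighborhood $U$ of $\bar x$ which, for all sufficiently small $t>0$, contains exactly $3^p$ T-stationary points of MPSiC($t$). They are nondegenerate, have the quadratic index $QI$, and tend to $\bar x$ as $t\to0$. For $m=0,\dots,p$, exactly $\binom pm2^{p-m}$ of them have the biactive index $BI+m$.*

*Proof.* We use the coordinates from Step 1 above, so that $\bar x=0$ and $D_zf(0)=0$. By NDC2 and NDC4, no $\bar\lambda_i$ vanishes. Choose $\varepsilon>0$ and a neighborhood of $0$ on which

- $F_i>\varepsilon$ for $i\notin A$,
- $\partial_if$ has the sign of $\bar\lambda_i$ for $i\in A$,
- $D^2_{zz}f$ is nonsingular with $QI$ negative eigenvalues.

The implicit function theorem provides a smaller neighborhood $U=Y\times Z$ in which the zero set of $D_zf$ is the graph of a continuous map $\varphi:Y\to Z$ with $\varphi(0)=0$.

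Let $t<\varepsilon$ be so small that $\{-t,t\}^A\subset Y$. A feasible point $x=(y,z)\in U$ has $A^t(x)\subset A$. Since no $\partial_if(x)$ vanishes, it satisfies (2.1) if and only if $y\in\{-t,t\}^A$ and $z=\varphi(y)$. Its multipliers $\lambda_i=\partial_if(x)$ then have the signs of $\bar\lambda_i$. It remains to determine which $y\in\{-t,t\}^A$ meet feasibility, (2.2), and (2.3). This can be done for each $j$ separately.

- If $j\notin a_{00}(\bar x)$, then exactly one of its labels $i$ lies in $A$, and $F_{i'}>t$. Both values of $y_i$ are feasible, and the sign conditions select $y_i=-t\cdot\operatorname{sgn}\bar\lambda_i$.
- If $j\in a_{00}^-(\bar x)$, then (2.2) forces $(y_{1,j},y_{2,j})=(t,t)$. This choice meets all conditions and is biactive.
- If $j\in a_{00}^+(\bar x)$, then $(-t,-t)$ is infeasible, whereas $(t,-t)$, $(-t,t)$, and $(t,t)$ meet all conditions. Only the last choice is biactive.

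This gives the stated numbers of points. Each of them has linearly independent active gradients, nonzero multipliers, and the restricted Hessian $D^2_{zz}f(x)$. It is therefore nondegenerate with quadratic index $QI$. Convergence to $\bar x$ follows from the continuity of $\varphi$. □
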